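\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Error Bound for a\\ Diffusion Model-Based Drift Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The drift of a stochastic differential equation can be estimated from a denoiser trained on the increments of its trajectories, as proposed by \citet{costa}. \citet{ctr} bounded the time-averaged mean-squared error of this estimator by a sum of four terms, using an oracle estimator, Kantorovich--Rubinstein duality and the Gaussian Poincar\'e inequality. In this note we prove their theorem without these tools. Once a rescaled Brownian increment is subtracted, the estimation error is exactly a sum of four explicit random vectors, and the second moment of each can be read off from the assumptions. The hypotheses are unchanged, and the resulting inequality is slightly stronger.
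\end{abstract}

\tableofcontents

\section{Introduction}

Recovering the drift of a stochastic differential equation (SDE) from discrete observations is usually treated as a regression of the increments on the current state. \citet{costa} take a different route. They corrupt the increments with Gaussian noise and train a network to remove it. To estimate the drift, they then feed the network pure noise and average a linear combination of its input and output.

The main theorem of \citet[Theorem 3.5]{ctr} bounds the risk of this procedure by four terms, due to discretization, score approximation, noise initialization and Monte Carlo sampling. Their proof passes from the drift to the estimator through three intermediate mean functions. Besides an estimate for the increments of the SDE, it uses an oracle estimator and the optimality of the posterior mean for the second term, Wasserstein duality for the third, and the Gaussian Poincar\'e inequality for the fourth.

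This note shows that the intermediate means can be avoided, and with them the tools needed to compare them. The idea is to corrupt the next increment of the trajectory with \emph{the same Gaussian vectors that the estimator uses}. At such an input, the estimator equals the rescaled increment, plus a multiple of the denoising residual, plus a multiple of the Gaussian vector. The residual is exactly what the accuracy assumption controls, so no oracle is needed. The two inputs live on one probability space, so no transport distance is needed. The sampling term is linear in the Gaussian vectors, so its variance is explicit. What remains is the Brownian part of the increment. It is large, but it is independent of the estimation error, and Pythagoras' theorem puts it on the favorable side of the inequality.

Section \ref{sec:prelim} defines the estimator and its risk. Section \ref{sec:main} contains the assumptions, the theorem, its complete proof and a discussion of the bound. Section \ref{sec:conclusions} concludes.

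\subsection{Related work}

The closest work is \citet{ctr}, which contains the only earlier proof of the theorem that we know of. The statement and the four sources of error are theirs. Three elementary ingredients below also occur in their proof: the coefficient relation (\ref{eq:relation}), the increment estimate (\ref{eq:increment}), and the coupling of a noised increment with its own noise, which they use to bound a Wasserstein distance. Our contribution is to apply this coupling to the whole estimator before taking any expectation, which gives the identity (\ref{eq:identity}). No result of theirs is assumed.

Splitting a rescaled increment into drift, martingale noise and a discretization remainder is standard in least-squares drift estimation; see \citet{comte}. Our last step is the familiar regression fact that prediction error equals estimation error plus noise variance. Couplings that share their Gaussian noise are common in the convergence theory of diffusion models; see, for example, \citet{debortoli}.

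\section{Preliminaries}\label{sec:prelim}

\subsection{Variance preserving diffusion models}

Given a positive, locally integrable schedule $\beta$ and a noise level $\tau>0$, set
\[
\alpha_\tau:=e^{-\frac12\int_0^\tau\beta(s)\,ds},\qquad \sigma_\tau:=\sqrt{1-\alpha_\tau^2}.
\]
The variance preserving forward process \citep{song} turns a data point $Z\in\R^D$ into $\alpha_\tau Z+\sigma_\tau G$, where $G\sim\mathcal N(0,I_D)$ is independent of $Z$. A denoiser tries to recover $Z$ from this vector. The reverse process plays no role here.

\subsection{Estimating the drift of an SDE}

Fix a horizon $T>0$, an observation step $\Delta>0$ and a known $\sigma>0$. Let $Y$ solve
\begin{equation}\label{eq:sde}
dY_t=\mu(Y_t)\,dt+\sigma\,dB_t,\qquad t\in[0,T+\Delta],
\end{equation}
where $B$ is a $D$-dimensional Brownian motion for a filtration to which $Y$ is adapted. Write $Z_t:=Y_{t+\Delta}-Y_t$ for the increment that follows time $t$.

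From i.i.d.\ trajectories observed at step $\Delta$, \citet{costa} train a denoiser $D_{\theta^*}(\tau,x,y)$ to predict an increment from its noised version $x$ and its starting state $y$. As in \citet{ctr}, the training set is held fixed, so $D_{\theta^*}$ is a deterministic measurable function and $Y$ is a fresh trajectory. The drift estimator is
\begin{equation}\label{eq:estimator}
\bar\mu_K(\tau,y):=\frac1K\sum_{k=1}^K\hat\mu(\tau,G^{(k)},y),\qquad
\hat\mu(\tau,x,y):=a(\tau)\,x+b_\Delta(\tau)\,D_{\theta^*}(\tau,x,y),
\end{equation}
where $G^{(1)},\dots,G^{(K)}$ are i.i.d.\ $\mathcal N(0,I_D)$, independent of $(Y,B)$, and
\[
a(\tau):=-\frac{\alpha_\tau\sigma^2}{\sigma_\tau^2},\qquad
b_\Delta(\tau):=\frac1\Delta+\frac{\alpha_\tau^2\sigma^2}{\sigma_\tau^2}.
\]
These coefficients come from an Euler--Maruyama approximation of (\ref{eq:sde}). By inspection, they satisfy
\begin{equation}\label{eq:relation}
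a(\tau)\,\alpha_\tau+b_\Delta(\tau)=\frac1\Delta.
\end{equation}

For a random vector $U_t$ depending on $t\in[0,T]$, we use the $L^2$ norm given by
\[
\|U_t\|_T^2:=\frac1T\int_0^T\E\|U_t\|_2^2\,dt,
\]
in which $t$ is always the integration variable. The time-averaged mean-squared error of the estimator is then $\|\mu(Y_t)-\bar\mu_K(\tau,Y_t)\|_T^2$.

\section{Main results}\label{sec:main}

We work under the four assumptions of \citet{ctr}, at a fixed noise level $\tau>0$.

\begin{assumption}[Lipschitz drift]\label{ass:drift}
The function $\mu:\R^D\to\R^D$ is $L$-Lipschitz for some $L>0$.
\end{assumption}

\begin{assumption}[Finite second moment]\label{ass:moment}
The quantity $\mathfrak m_\mu(t):=\E\|\mu(Y_t)\|_2^2$ is finite for all $t\in[0,T+\Delta]$.
\end{assumption}

\begin{assumption}[$L^2$-accurate score-matching]\label{ass:score}
With $G\sim\mathcal N(0,I_D)$ independent of $Y$,
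\[
\bigl\|D_{\theta^*}(\tau,\alpha_\tau Z_t+\sigma_\tau G,Y_t)-Z_t\bigr\|_T^2\le\varepsilon_{\mathrm{score}}(\tau)<\infty.
\]
\end{assumption}

\begin{assumption}[Lipschitz denoiser]\label{ass:denoiser}
The map $x\mapsto D_{\theta^*}(\tau,x,y)$ is $L_D(\tau)$-Lipschitz for every $y\in\R^D$.
\end{assumption}

By the last assumption, $x\mapsto\hat\mu(\tau,x,y)$ is Lipschitz with constant $L_{\hat\mu}(\tau):=|a(\tau)|+b_\Delta(\tau)L_D(\tau)$. The moments of the drift enter the bound through
\[
M:=\frac1T\int_0^{T+\Delta}\mathfrak m_\mu(s)\,ds,\qquad V:=\Delta^2M+\sigma^2D\Delta .
\]

\subsection{The error bound}

Inequality (\ref{eq:original}) below is Theorem 3.5 of \citet{ctr}, with the same constants.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\Delta,\tau>0$ and $K\ge1$, and suppose that Assumptions \ref{ass:drift}--\ref{ass:denoiser} hold. Then
\begin{equation}\label{eq:main}
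\begin{aligned}
\|\mu(Y_t)-\bar\mu_K(\tau,Y_t)\|_T^2+\frac{\sigma^2D}{\Delta}
\le4\biggl[\;&\underbrace{L^2V}_{\mathrm{(I)}}
+\underbrace{b_\Delta(\tau)^2\varepsilon_{\mathrm{score}}(\tau)}_{\mathrm{(II)}}\\
&+\underbrace{L_{\hat\mu}(\tau)^2\bigl(2\alpha_\tau^2V+(1-\sigma_\tau)^2D\bigr)}_{\mathrm{(III)}}
+\underbrace{\frac DK\,a(\tau)^2\sigma_\tau^2}_{\mathrm{(IV)}}\;\biggr].
\end{aligned}
\end{equation}
In particular, since $|a(\tau)|\sigma_\tau\le L_{\hat\mu}(\tau)$,
\begin{equation}\label{eq:original}
\frac1T\int_0^T\E\|\mu(Y_t)-\bar\mu_K(\tau,Y_t)\|_2^2\,dt
\le4\Bigl[\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)}+\frac DK\,L_{\hat\mu}(\tau)^2\Bigr].
\end{equation}
\end{theorem}

\begin{proof}
We may suppose $M<\infty$, as otherwise the right-hand side is infinite. Abbreviate $a=a(\tau)$, $b=b_\Delta(\tau)$, $d_t(x)=D_{\theta^*}(\tau,x,Y_t)$ and $\hat\mu_t(x)=ax+b\,d_t(x)$, and put
\[
e_t:=\bar\mu_K(\tau,Y_t)-\mu(Y_t),\qquad
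N_t:=\frac\sigma\Delta(B_{t+\Delta}-B_t),\qquad
X_t^{(k)}:=\alpha_\tau Z_t+\sigma_\tau G^{(k)}.
\]
The relation (\ref{eq:relation}) and the SDE (\ref{eq:sde}) give, respectively,
\[
\hat\mu_t(X_t^{(k)})=\frac{Z_t}\Delta+b\bigl(d_t(X_t^{(k)})-Z_t\bigr)+a\sigma_\tau G^{(k)},
\qquad
\frac{Z_t}\Delta=\frac1\Delta\int_0^\Delta\mu(Y_{t+h})\,dh+N_t.
\]
Adding and subtracting $\hat\mu_t(X_t^{(k)})$ in the $k$-th summand of (\ref{eq:estimator}), we obtain the identity
\begin{equation}\label{eq:identity}
\begin{aligned}
e_t-N_t={}&\underbrace{\frac1\Delta\int_0^\Delta\bigl(\mu(Y_{t+h})-\mu(Y_t)\bigr)\,dh}_{R_1}
+\underbrace{\frac bK\sum_{k=1}^K\bigl(d_t(X_t^{(k)})-Z_t\bigr)}_{R_2}\\
&+\underbrace{\frac1K\sum_{k=1}^K\bigl(\hat\mu_t(G^{(k)})-\hat\mu_t(X_t^{(k)})\bigr)}_{R_3}
+\underbrace{\frac{a\sigma_\tau}K\sum_{k=1}^KG^{(k)}}_{R_4}.
\end{aligned}
\end{equation}
For $R_1$, $R_2$ and $R_3$ we use that the squared norm of an average is at most the average of the squared norms.

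\medskip
\noindent\textbf{Term (I): discretization.}
We have $\|\mu(Y_{t+s})\|_T^2\le M$ for $0\le s\le\Delta$. Hence, for $0\le h\le\Delta$, the SDE and the triangle inequality give
\begin{equation}\label{eq:increment}
\|Y_{t+h}-Y_t\|_T^2\le\bigl(h\sqrt M+\sigma\sqrt{Dh}\bigr)^2\le2h\,(hM+\sigma^2D)\le\frac{2hV}\Delta.
\end{equation}
By Assumption \ref{ass:drift}, $\|R_1\|_T^2\le\frac{L^2}\Delta\int_0^\Delta\frac{2hV}\Delta\,dh=\mathrm{(I)}$.

\medskip
\noindent\textbf{Term (II): score approximation.}
Assumption \ref{ass:score} applies to each summand, so $\|R_2\|_T^2\le\mathrm{(II)}$.

\medskip
\noindent\textbf{Term (III): noise initialization.}
Since $G^{(k)}$ is centered and independent of $Z_t$,
\[
\|G^{(k)}-X_t^{(k)}\|_T^2=(1-\sigma_\tau)^2D+\alpha_\tau^2\|Z_t\|_T^2.
\]
Here $\|Z_t\|_T^2\le2V$ by (\ref{eq:increment}), and $\hat\mu_t$ is $L_{\hat\mu}(\tau)$-Lipschitz, so $\|R_3\|_T^2\le\mathrm{(III)}$.

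\medskip
\noindent\textbf{Term (IV): sampling.}
The vector $R_4$ has law $\mathcal N(0,a^2\sigma_\tau^2I_D/K)$, so $\|R_4\|_T^2=\mathrm{(IV)}$.

\medskip
Finally, $e_t$ is a function of $(Y_t,G^{(1)},\dots,G^{(K)})$, and $N_t\sim\mathcal N(0,\sigma^2I_D/\Delta)$ is independent of these variables. Therefore
\[
\|e_t\|_T^2+\frac{\sigma^2D}\Delta=\|e_t-N_t\|_T^2\le4\sum_{i=1}^4\|R_i\|_T^2,
\]
which proves (\ref{eq:main}).
\end{proof}

\subsection{Interpreting the bound}

Nothing in this subsection is needed for Theorem \ref{thm:main}. Inequality (\ref{eq:main}) differs from (\ref{eq:original}) in two places.

\begin{itemize}
\item \textbf{The sampling term.} Term (IV) involves neither $\Delta$ nor $L_D(\tau)$. The output of the denoiser still fluctuates with the samples $G^{(k)}$, but Terms (II) and (III) already pay for these fluctuations. This is why the proof needs no variance inequality for nonlinear functions.

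\item \textbf{The extra term on the left.} By (\ref{eq:main}), the right-hand side of (\ref{eq:original}) is at least $\sigma^2D/\Delta$ for every denoiser. In particular, the conditions under which Corollary 3.6 of \citet{ctr} makes that bound vanish as $\Delta\to0$ cannot all be met. This limits the bound and says nothing against the estimator: Assumption \ref{ass:score} controls the whole denoising loss, including the part that no denoiser can remove.
\end{itemize}

For small $\Delta$ it is therefore more informative to use the excess loss. In the notation of the proof, this is
\[
\varepsilon_{\mathrm{ex}}(\tau):=\bigl\|d_t(X_t^{(1)})-\E[Z_t\mid X_t^{(1)},Y_t]\bigr\|_T^2,
\]
and it is zero for the exact posterior mean. The argument of \citet{ctr} also gives (\ref{eq:original}) with $\varepsilon_{\mathrm{ex}}$ in place of $\varepsilon_{\mathrm{score}}$, if their treatment of Term (II) is stopped before the optimality step. This variant follows from (\ref{eq:identity}) as well.

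\begin{corollary}
Under the assumptions of Theorem \ref{thm:main},
\[
\|\mu(Y_t)-\bar\mu_K(\tau,Y_t)\|_T^2\le3\bigl[\mathrm{(I)}+b_\Delta(\tau)^2\varepsilon_{\mathrm{ex}}(\tau)+\mathrm{(III)}\bigr]+\frac DK\,L_{\hat\mu}(\tau)^2.
\]
\end{corollary}

\begin{proof}
Take the conditional expectation of (\ref{eq:identity}) given $Y_t$. The terms $N_t$ and $R_4$ vanish, and the tower property lets us replace $Z_t$ by $\E[Z_t\mid X_t^{(k)},Y_t]$ as the target subtracted in the $k$-th summand of $R_2$. Conditional expectation does not increase $L^2$ norms, so
\[
\|\E[e_t\mid Y_t]\|_T^2\le3\bigl[\mathrm{(I)}+b^2\varepsilon_{\mathrm{ex}}(\tau)+\mathrm{(III)}\bigr].
\]
Given $Y_t$, the vectors $\hat\mu_t(G^{(k)})$ are i.i.d., and their variance is at most their mean squared distance from the point $\hat\mu_t(0)$. Thus
\[
\|e_t-\E[e_t\mid Y_t]\|_T^2\le\frac1K\,\|\hat\mu_t(G^{(1)})-\hat\mu_t(0)\|_T^2\le\frac DK\,L_{\hat\mu}(\tau)^2.
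\]
The left-hand sides of these two displays add up to $\|e_t\|_T^2$.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

The risk bound of \citet{ctr} follows from one pathwise identity and second-moment computations. The same identity sharpens the bound and shows that, on fine observation grids, the accuracy of the denoiser should be measured by its excess loss.

Like the original theorem, our results take the accuracy and the Lipschitz constant of the denoiser as given. A guarantee in terms of the number of training trajectories would require bounds on $\varepsilon_{\mathrm{ex}}(\tau)$ and $L_D(\tau)$ for a concrete network class, with explicit dependence on $\Delta$. We do not address that problem here.

\end{document}
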